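# Minimax Inference in Arbitrary Graphs with Pairwise Measurements and Weak Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of binary vertex labels from one noisy measurement of each edge and each vertex of a graph. Foster, Reichman and Sridharan (2018) gave an efficient algorithm for graphs with a suitable tree decomposition. They asked what error is optimal on a general graph and whether it can be reached efficiently.

We answer both questions, up to the factors stated below, for every graph, every edge noise level bounded away from $1/2$, and every vertex noise level $1/2-\varepsilon$. Our algorithm runs in time polynomial in the number of vertices, however small $\varepsilon$ is. Apart from an inverse polynomial additive term, its expected Hamming error is always within a factor $\varepsilon^{-O(1)}$ of the minimax error. The factor becomes $1+o(1)$ once every vertex can be estimated with error well below a fixed power of $\varepsilon$. We also give a formula for the minimax error, with one cut per vertex, that is accurate up to powers of $1/\varepsilon$ and logarithms. Nothing is assumed about treewidth, planarity, expansion or degrees.

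## 1 Introduction

Many prediction tasks ask for labels on the vertices of a network, given unreliable evidence about single vertices and about adjacent pairs. Optimal prediction in such models is intractable in the worst case. Globerson et al. (2015) proposed the following model for studying what happens on typical inputs.

> **Model 1.** A simple graph $G=(V,E)$ with $n\ge2$ vertices has unknown labels $Y\in\{\pm1\}^V$. For each edge we see $X_{uv}$, which is $Y_uY_v$ flipped with probability $p$. For each vertex we see $Z_v$, which is $Y_v$ flipped with probability $q=1/2-\varepsilon$. All flips are independent. The loss of an estimate $\hat Y$ is $\mathrm{Ham}(\hat Y,Y)=|\{v:\hat Y_v\ne Y_v\}|$.

Globerson et al. found the optimal rate on the square grid. Foster, Reichman and Sridharan (2018), henceforth FRS, treated graphs with a spanning subgraph that has an *admissible* tree decomposition. In such a decomposition each bag $W$ lies in a connected set $W^\star$ of constant size. Their main theorem bounds the error by
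$$\tilde O\Big(\sum_W p^{\lceil \mathsf{mincut}^\star(W)/2\rceil}\Big),\tag{1}$$
where $\mathsf{mincut}^\star(W)$ is the size of the smallest cut of $W^\star$ that splits $W$.

This bound is tight on many lattices, but it only sees connectivity inside sets of constant size. On a graph of large girth it gives no better than $pn$, whatever the degree. Later guarantees for general graphs, by semidefinite programming (Bello and Honorio, 2019; Ke and Honorio, 2023) or spectral methods (Zheng and Honorio, 2026), need expansion and degree $\Omega(\log n)$. Appendix A discusses other work and the origins of our tools.

**Challenges and Results.** Let $\mathrm{OPT}$ be the minimax expected error on $G$. Let $\phi_v$ be the error of the hardest test between two labelings that differ at $v$. For any fixed $r$, our main theorem (Theorem 2) gives a polynomial-time algorithm with
$$\mathbb E\,\mathrm{Ham}(\hat Y,Y)\le \mathrm{OPT}+\varepsilon^{-C}\sum_v\phi_v^{\,r}+n^{-r}.$$
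Theorem 3 shows that $\sum_v\phi_v$ is a lower bound on $\mathrm{OPT}$, and is tight up to the kind of factors hidden in (1). Together the two theorems imply (1), and they give the optimal rate on graphs where (1) is loose.

There are two difficulties. First, the edge noise need not be small, either absolutely or relative to $\varepsilon$. Fixing even one sign takes about $\varepsilon^{-2}$ vertex measurements, and the region holding them can contain too many flipped edges for exhaustive search. Second, the decoders that work efficiently at this noise level lose a constant factor in the *exponent* of the error. We recover this loss by running such a decoder on many noisier copies of the data. This gives a short list that almost always contains the true labels near a given vertex, and from the list we approximate the posterior of that vertex.

### 1.1 Preliminaries

For $S\subseteq V$ we write $G(S)$ for the induced subgraph, $\delta(S)$ for the cut-set, and $N(S)$ for the vertices outside $S$ with a neighbor in $S$. The labeling $y^S$ is $y$ with the signs on $S$ reversed. Logarithms are natural.

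A measurement of a sign has *strength* $L$ if it is correct with probability $e^L/(1+e^L)$. Its *bias* is $\tanh(L/2)$ and its *weight* is $\log\cosh(L/2)$. Halving the strength loses at most a factor $2$ in bias. It loses at most a factor $4$ in weight, because $\cosh 2x\le\cosh^4x$. The edge and vertex measurements have strengths $L_p,L_q$ and weights
$$w=-\tfrac12\log(4p(1-p)),\qquad h=-\tfrac12\log(4q(1-q))\ge2\varepsilon^2.$$
Define the *cost* of a set, and the cheapest cost at a vertex, by
$$c(S)=w|\delta(S)|+h|S|,\qquad \lambda_v=\min_{S\ni v}c(S).$$
Cost is the cut function of the graph with one extra vertex joined to all of $V$ by edges of weight $h$. It is subadditive under unions and symmetric differences, and additive over the components of $G(S)$. We write $c_U(S)$ for the cost of $S\cap U$ in $G(U)$, so that $c_U(S)\le c(S)$.

Let $\pi(S)$ be the error probability of the optimal test between $Y$ and $Y^S$ under equal priors. It is an explicit binomial expression in $|\delta(S)|$ and $|S|$. Put
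$$\phi_v=\max_{S\ni v}\pi(S),\qquad \Phi=\sum_v\phi_v .$$
The two hypotheses have Bhattacharyya coefficient $e^{-c(S)}$, so the standard testing bounds give
$$\tfrac14e^{-2c(S)}\le\pi(S)\le\tfrac12e^{-c(S)},\qquad \tfrac14e^{-2\lambda_v}\le\phi_v\le\tfrac12e^{-\lambda_v}.\tag{2}$$

An algorithm can multiply all labels by independent random signs, adjust the data to match, and undo the change on its output. We call this *symmetrizing*. It lets us assume that $Y$ is uniform, and it shows that $\mathrm{OPT}=\sum_vb_v$, where $b_v$ is the Bayes error at $v$ under the uniform prior.

**Parameter range.** We fix $\sigma\in(0,1/2)$ and assume $0<p\le1/2-\sigma$, so $w\ge2\sigma^2$. Any $q\in(0,1/2)$ is allowed. Both $p$ and $q$ are known and may depend on $n$. This includes the setting of FRS, where $p<q$ and $q$ is constant. The notation $\tilde O$ hides powers of $\log n$ and $1/\varepsilon$. Real arithmetic has unit cost.

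## 2 Inference for Well-Connected Graphs

Call $G$ *$\ell$-robust* if $c(S)\ge\ell$ for every nonempty $S$. In such a graph we first construct a *coarse decoder*, which errs at each vertex with probability at most $(\ell/\varepsilon)^{O(1)}e^{-\Omega(\ell)}$.

The coarse decoder rests on a dichotomy. If there is a small dense subgraph near a vertex, we determine its relative labels by semidefinite programming and contract it. Otherwise the vertex is the root of many edge-disjoint, rapidly branching trees. Recursive majority on these trees amplifies the side information at their leaves.

The constant in the exponent of the coarse decoder is poor. If we may output a list, the exponent can be made as large as we like.

**Theorem 1 (List decoding).** *There is $C_1=C_1(\sigma)$ with the following property. Let $t,\ell\ge1$, let $G$ be $\ell$-robust, and let $U\subseteq V$ satisfy $1\le|U|\le(\varepsilon/\ell)^{C_1}e^{\ell/C_1}$. In time $n^{O(1)}e^{O(t\ell)}$ one can compute a list of $\lceil e^{8t\ell}\rceil$ labelings of $U$ that contains the true one with probability at least $1-3e^{-t\ell}$.*

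Here and later we split measurements with the following device.

**Lemma 1 (Cloning; Brennan, Bresler and Huleihel, 2019).** *If $jL'\le L$, one measurement of strength $L$ can be converted in time $\mathrm{poly}(j)$ into $j$ independent measurements of the same sign, each of strength $L'$.*

## 3 Inference for General Graphs

### 3.1 Upper Bound: Inference with Envelopes

The next definition plays the role that the sets $W^\star$ play in FRS. It describes a region whose own measurements suffice to confine errors near a given set.

**Definition 1 (Envelope).** Let $G$ be $\ell$-robust. A *$K$-envelope* of $A\subseteq V$ is a pair $(R,U)$ with $A\cup R\cup N(R)\subseteq U$ and the following property. Whenever $D\subseteq V$ has $c_U(D)\le K\ell$, every component of $G(D)$ that meets $A$ lies inside $R$.

**Lemma 2.** *Let $K\ge1$ be a fixed integer and let $G$ be $\ell$-robust with $\ell\ge1$. Every $A\subseteq V$ has a $K$-envelope with $|U|\le|A|(\ell/\varepsilon)^{C}$, where $C=C(K,\sigma)$. It can be found in polynomial time.*

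**Theorem 2 (Main Theorem).** *For every $\sigma$ and every integer $r\ge1$ there are a constant $C$ and a randomized algorithm running in time $O(n^C)$ with the following guarantee. For every graph $G$, all $p\le1/2-\sigma$, all $q=1/2-\varepsilon$ and every $Y$,*
$$\mathbb E\,\mathrm{Ham}(\hat Y,Y)\le \mathrm{OPT}+\varepsilon^{-C}\sum_v\phi_v^{\,r}+n^{-r}.\tag{3}$$
*In particular,*
$$\mathbb E\,\mathrm{Ham}(\hat Y,Y)\le\Big(1+\varepsilon^{-C}\max_v\phi_v^{\,r-1}\Big)\mathrm{OPT}+n^{-r}.\tag{4}$$

For constant $q$, (4) is a constant-factor approximation on every graph, with no logarithmic loss. For $r\ge2$ the factor tends to $1$ whenever $\max_v\phi_v=o(\varepsilon^C)$. Markov's inequality converts these bounds into ones that hold with probability $1-o(1)$, at the price of a factor $\log n$.

> **Algorithm 1** (LocalPosteriorDecoder)
>
> **Parameters:** $t=4r+1$, $K=40t$, $\ell_0=\lceil C_0\log(1/\varepsilon)\rceil$ and $\ell_1=\max\{\ell_0,\lceil2\log n\rceil\}$, where $C_0=C_0(r,\sigma)$ is large.
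>
> **Input:** the measurements $X,Z$, symmetrized.
>
> **Stage 1: prune the graph.** For each integer level $\ell\in[\ell_0,\ell_1]$:
> 1. Let $B_\ell$ be a cheapest superset of $\{u:\lambda_u<2\ell\}$, and let $G_\ell=G(V\setminus B_\ell)$.
> 2. For each vertex $u$ of $G_\ell$, compute a $7K$-envelope $(R_u,U_u)$ of $\{u\}$ in $G_\ell$.
> 3. Set $\mathrm{Bad}_\ell=B_\ell\cup\bigcup_{u\in N(B_\ell)}R_u$.
>
> For each $v$, take the largest level $\ell$ with $v\notin\mathrm{Bad}_\ell$. If there is none, output $Z_v$. Otherwise run Stages 2 and 3 in $G_\ell$, with $(R,U)=(R_v,U_v)$.
>
> **Stage 2: find a reference labeling.**
>
> 4. Compute a $K$-envelope $(R^\star,U^\star)$ of $U$.
> 5. Clone the data into two copies of half strength. Apply Theorem 1 to the first copy to list $\lceil e^{8t\ell}\rceil$ labelings of $U^\star$.
> 6. Let $\tilde Y$ be the list member that is most likely given the second copy of the measurements in $G(U^\star)$.
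>
> **Stage 3: approximate the posterior.**
>
> 7. Enumerate $\mathcal T=\{T\subseteq R: c(T)\le7K\ell\}$, with costs taken in $G_\ell$.
> 8. Let $\nu$ be the distribution on the labelings $\{\tilde Y^T|_U:T\in\mathcal T\}$ that is proportional to the likelihood of the original measurements in $G(U)$.
> 9. Output the label of $v$ that is more probable under $\nu$.

### 3.2 Main theorem: Proof sketch

Pruning leaves an $\ell$-robust graph. It affects at most $e^\ell$ vertices for each vertex with $\lambda_u<2\ell$. At all other vertices the algorithm is nearly Bayes optimal.

**Proposition 1.** *Let $\ell\ge\ell_0$ be an integer. Then $G_\ell$ is $\ell$-robust and $|\mathrm{Bad}_\ell|\le e^\ell\,|\{u:\lambda_u<2\ell\}|$. For each $v\notin\mathrm{Bad}_\ell$:*

*(a) Stages 2 and 3 at level $\ell$ err with probability at most $b_v+10e^{-t\ell}$.*

*(b) $b_v\le2(\ell/\varepsilon)^{C_2}\phi_v+5e^{-t\ell}$, where $C_2=C_2(r,\sigma)$.*

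The list contains the truth, and the second copy of the data rejects members far from it. Hence the errors of $\tilde Y$ form a set of cost $O(\ell)$, and so do the errors of a sample from $\nu$. The truth is itself a sample from the posterior. We exchange the two samples on their component of disagreement at $v$, which the envelope confines to $R$. The exchange preserves probabilities, so the two distributions have nearly the same marginal at $v$. Summing over levels gives (3).

### 3.3 Lower Bounds: A Formula for the Optimal Rate

**Theorem 3.** *There is $C=C(\sigma)$ such that, for every graph and all $p,q$ as above,*
$$\Phi\le\mathrm{OPT}\le\varepsilon^{-C}\log^C(en/\Phi)\;\Phi .$$

The lower bound is a two-point argument like those in Theorems 3 and 4 of FRS. The new part is that such arguments are tight on every graph. The following estimates help to evaluate $\Phi$.

**Proposition 2.** *Let $a$ and $s$ be $|\delta(S)|$ and $|S|$ rounded up to even integers. Then*
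$$\frac{e^{-wa-hs}}{2(a+1)(s+1)}\le\pi(S)\le e^{-wa}.$$

For constant $p$ and $q$, this and (2) give $\phi_v=e^{-\lambda_v}$ up to a factor $O((1+\lambda_v)^2)$. The optimal rate can then be read off from $n$ minimum cut computations.

## 4 Concrete Results for Specific Graphs

Write $g(j)=(4p(1-p))^{\lceil j/2\rceil}$. Let $k(u,v)$ be the maximum number of edge-disjoint paths from $u$ to $v$.

**Example 1 (Arbitrary graphs).** For any tree $\mathcal S$ on the vertex set $V$, whether or not it is a subgraph of $G$, the algorithm has expected error
$$\tilde O\Big(1+\sum_{uv\in\mathcal S}g(k(u,v))\Big).$$
One may take $\mathcal S$ to be a Gomory–Hu tree. This bound implies (1), up to an additive $\tilde O(1)$ that also appears in the full statement of FRS.

**Example 2 (Edge-connected graphs).** If $G$ is $k$-edge-connected, the expected error is $\tilde O(1+g(k)n)$. If $G$ is also $k$-regular and $k,q$ are constant, then $\mathrm{OPT}=\Omega(p^{\lceil k/2\rceil}n)$, which matches. This covers graphs of growing girth. There every $G(W^\star)$ is a forest, so (1) is at least of order $pn$.

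**Example 3 (High noise and vanishing side information).** Fix any $p<1/2$, such as $p=0.49$. Let $G$ be $k$-regular and $k$-edge-connected, with $k\to\infty$ and $k=O(\log n)$. Hypercubes and ring lattices of such degree qualify. If $q\ge p$ and $\varepsilon=e^{-o(k)}$, then
$$\mathrm{OPT}=n\,(4p(1-p))^{(1+o(1))k/2},$$
and a polynomial-time algorithm has expected error $(1+o(1))\mathrm{OPT}$.

**Example 4 (Cycles).** Let $\varepsilon\le1/10$, $p=\varepsilon^2$ and $n\ge\varepsilon^{-3}$. On the $n$-cycle, $\Phi\le4\varepsilon^2n$ while $\mathrm{OPT}=\Omega(n)$. So a power of $1/\varepsilon$ is necessary in Theorem 3.

## 5 Discussion

Up to powers of $1/\varepsilon$ and logarithms, the optimal error in Model 1 is determined by one cut per vertex and is attainable in polynomial time.

Our constants are large. Where an admissible decomposition exists, the algorithm of FRS is faster, and its bound has the better factor $\varepsilon^{-2}$ and an exponential tail. We do not know the best exponent of $\varepsilon$ in Theorem 3, or whether the constants can be made independent of $\sigma$. It also remains open whether a factor $1+o(1)$ is efficiently attainable on every graph when many $\phi_v$ are of constant order.

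## References

- K. Bello and J. Honorio. Exact inference in structured prediction. NeurIPS, 2019.
- J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152, 1993.
- M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT, 2019.
- D. Chase. A class of algorithms for decoding block codes with channel measurement information. *IEEE Trans. Inf. Theory*, 1972.
- Y. Chen, C. Suh and A. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369, 2015.
- A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.
- D. Foster, D. Reichman and K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. AISTATS, 2018. arXiv:1703.02728.
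- J. Friedman and N. Pippenger. Expanding graphs contain all small trees. *Combinatorica*, 1987.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? ICML, 2015.
- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- A. Heidari, I. Ilyas and T. Rekatsinas. Approximate inference in structured instances with noisy categorical observations. arXiv:1907.00141, 2019.
- D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.
- C. Ke and J. Honorio. Partial inference in structured prediction. arXiv:2306.03949, 2023.
- H. Lee, K. Bello and J. Honorio. On the fundamental limits of exact inference in structured prediction. arXiv:2102.08895, 2021.
- E. Mossel. Recursive reconstruction on periodic trees. *Random Structures & Algorithms*, 1998.
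- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. arXiv:1108.1210.
- T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
- V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. ICALP, 1992.
- V. Zheng and J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.

## A Further discussion of related work

**Recovery on general graphs.** Chen, Suh and Goldsmith (2015) relate *exact* recovery to minimum cuts, and Lee, Bello and Honorio (2021) study its limits in Model 1. Both works are information-theoretic. El Alaoui and Montanari (2019) show that local algorithms with side information are asymptotically optimal on amenable graphs. Heidari, Ilyas and Rekatsinas (2019) extend the approach of FRS to larger alphabets.

**Origins of the tools.**

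- The analysis of connected components of the error set follows Globerson et al. (2015) and FRS.
- Our use of Grothendieck's inequality follows Guédon and Vershynin (2016).
- The tree construction is in the spirit of Friedman and Pippenger (1987). Recursive majority on noisy trees was analyzed by Mossel (1998).
- Decoding several perturbed inputs and keeping the likeliest output goes back to Chase (1972).
- The pruning step resembles expander trimming (Saranurak and Wang, 2019).
- The exchange of two samples along a component of disagreement is due to van den Berg (1993).

## B Omitted proofs

Besides textbook facts, we use three published results.

**Grothendieck's inequality.** For any real matrix $A$ and any positive semidefinite $M$ with unit diagonal, $|\langle A,M\rangle|\le2\max_{x,x'\in\{\pm1\}^s}x^\top Ax'$.

**Reverse hypercontractivity** (Mossel, Oleszkiewicz and Sen, 2013, Corollary 1.11). On a finite product probability space, let $\mathsf P$ keep each coordinate with probability $\rho$ and resample it otherwise. If $\alpha<\beta<1$ and $\rho\le(1-\beta)/(1-\alpha)$, then $\|\mathsf Pf\|_\alpha\ge\|f\|_\beta$ for all $f>0$. By taking limits this extends to $f\ge0$.

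**Cut counting.** Let a weighted graph have $s$ vertices and minimum cut at least $\ell>0$. For integer $K\ge1$ it has at most $s^{2K}$ cuts of weight at most $K\ell$ (Karger and Stein, 1996). Its cuts can be listed in increasing order of weight with polynomial delay (Vazirani and Yannakakis, 1992).

### B.1 Proofs from Section 2

**Proof of Lemma 1.** Let $P_+$ and $P_-$ be the desired joint laws for the two values of the sign. Their ratio lies in $[e^{-L},e^L]$. With $\alpha=1/(1+e^L)$, it follows that
$$P'_\pm=\frac{(1-\alpha)P_\pm-\alpha P_\mp}{1-2\alpha}$$
are probability distributions. On seeing $\pm1$, sample from $P'_\pm$. This is correct because $(1-\alpha)P'_\pm+\alpha P'_\mp=P_\pm$. The distributions are exchangeable, so it suffices to sample the number of plus signs and place them at random. ∎

The next two lemmas are the two sides of the dichotomy. Multigraphs have no loops, and parallel edges are measured independently.

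**Lemma 3.** *Suppose the edges of a $\kappa$-edge-connected multigraph on $s$ vertices are measured with bias $\theta$. In polynomial time one can recover all products $Y_uY_v$ with failure probability at most $Cse^{-\kappa/C}$, where $C=C(\theta)$.*

**Proof.** We may assume that $\kappa$ is large. We first select one edge, without looking at the data, and estimate its product with error $Ce^{-\kappa/C}$.

For $e=uv$ write $y_e=Y_uY_v$ and $M_e=M_{uv}$. Let $J=\lfloor\kappa/d_0\rfloor$ for a large constant $d_0$. Since $|E|\ge\kappa s/2$, we have $sJ/|E|\le2/d_0$. Assign each edge independently to a uniformly random one of $J$ batches.

For batch $j$ put $A_e=X_e\mathbf 1\{e\text{ is in batch }j\}$. Let $M^j$ maximize $\sum_eA_eM_e$, to within $1$, over positive semidefinite matrices with unit diagonal. Symmetrize each of these computations independently.

The $A_e$ are independent and bounded by $1$, with mean $\theta y_e/J$ and variance at most $1/J$. Let
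$$\Gamma=\sup_M\Big|\sum_e(A_e-\mathbb EA_e)M_e\Big|.$$
Grothendieck's inequality, followed by Bernstein's inequality over the $4^s$ pairs of sign vectors, gives $\mathbb E\Gamma=O(\sqrt{s|E|/J}+s)$. Comparing $M^j$ with $YY^\top$ gives $(\theta/J)\sum_e(1-y_eM^j_e)\le2\Gamma+1$. Hence, for $d_0$ large,
$$\frac1{|E|}\sum_e\mathbb E(1-y_eM_e^j)=O\Big(\frac1{\theta\sqrt{d_0}}\Big)\le\frac18 .$$

For a fixed assignment to batches and a fixed edge $e$, let $\beta=\frac1J\sum_j\mathbb E[y_eM^j_e]\le1$. By Markov's inequality, a random assignment and a random edge have $\beta\ge3/4$ with probability at least $1/2$. By symmetrization, $\beta$ does not depend on $Y$, so it can be estimated by simulation.

Draw $\lceil\kappa\rceil$ such pairs. Estimate each $\beta$ to within $1/8$ from $O(\kappa)$ simulations, and keep the best pair. Except with probability $e^{-\Omega(\kappa)}$, it has $\beta\ge1/2$. Given the assignment, the $M_e^j\in[-1,1]$ are independent. By Hoeffding's inequality, the sign of $\sum_jM^j_e$ differs from $y_e$ with probability at most $e^{-J/8}$.

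Now contract $e=uv$. Multiply the measurements at $v$ by the estimate of $y_e$, delete loops, and repeat. Contraction preserves $\kappa$-edge-connectivity, and the sequence of edges does not depend on the data. An ideal run that contracts with the true products therefore sees a correctly distributed instance at every step. The real run agrees with it until the first mistake. A union bound over the $s-1$ steps finishes the proof. ∎

**Lemma 4.** *Let $d,\tau\ge1$ be integers and let $\kappa=k/(16d+8)\ge1$. Consider a multigraph with two kinds of nodes: light nodes, of degree at least $k/2$, and pairwise nonadjacent anchors, of degree one. Given a light node $x$, one can find in polynomial time one of the following:*

*(a) a subtree rooted at $x$ in which every light node at depth less than $\tau$ has $d$ children and all other nodes are leaves;*

*(b) a set of between $2$ and $(4d+2)^{\tau}$ light nodes that induces a $\kappa$-edge-connected multigraph.*

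**Proof.** Call a nonempty set $A$ *dense* if it spans at least $\kappa|A|$ edges. For (b) it is enough to find a dense set of at most $(4d+2)^\tau$ nodes. Indeed, deleting its anchors keeps it dense. Then split it repeatedly along cuts of size less than $\kappa$. This removes fewer than $\kappa|A|$ edges, so some final piece has at least two nodes and is $\kappa$-edge-connected.

To *saturate* a set $A$, repeatedly add any node with more than $k/4$ edges into the current set. If $|A|$ nodes get added, we have $2|A|$ nodes spanning at least $k|A|/4$ edges. That set is dense, and we stop. Otherwise the result has fewer than $2|A|$ nodes, and each light node outside it has at least $k/4$ edges that avoid it.

Set $A_{-1}=\emptyset$ and let $A_0$ be the saturation of $\{x\}$. If we have not stopped, then $A_0=\{x\}$. In round $i=0,\dots,\tau-1$, try to draw $2d$ arcs from each light node of $A_i\setminus A_{i-1}$ to neighbors outside $A_{i-1}$, with all heads in this round distinct.

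- If this is impossible, Hall's theorem gives a set $F$ of these light nodes with fewer than $2d|F|$ such neighbors. Together with these neighbors, $F$ spans at least $k|F|/8$ edges on at most $(2d+1)|F|$ nodes. That set is dense, and we stop.
- Otherwise let $A_{i+1}$ be the saturation of the union of $A_i$ and the heads.

By induction $|A_i|\le(4d+2)^i$, so every dense set found has the required size.

Suppose all rounds succeed. The heads in round $i$ lie in $A_{i+1}\setminus A_{i-1}$. So every node has in-degree at most two, and $x$ has in-degree zero. By Hall's theorem, each tail can keep $d$ of its $2d$ arcs so that all in-degrees are at most one. The nodes reachable from $x$ within $\tau$ steps then form a tree. A node at depth $i$ lies in $A_i$, so it has $d$ children if it is light and $i<\tau$. ∎

**Lemma 5 (Coarse decoder).** *In a multigraph, suppose each edge is measured with bias $\theta$ and each vertex is measured $m$ times with bias $\eta$. Assume that*
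$$|\delta(S)|+m\eta^2|S|\ge2k\quad\text{for all nonempty }S.\tag{5}$$
*There is $C=C(\theta)$ such that, if $k\ge C$, an algorithm running in time polynomial in the input size and $k/\eta$ errs at each vertex with probability at most $(k/\eta)^Ce^{-k/C}$.*

**Proof.** For odd $d$, let $f_d(z)$ be the bias of the majority of $d$ independent signs of bias $z$. It vanishes at $0$. It is increasing and concave on $[0,1]$, since its derivative is proportional to $(1-z^2)^{(d-1)/2}$. Fix $d$ with $f_d(\theta/4)\ge1/2$. Then
$$f_d(\theta z)\ge\min\{2z,1/2\}\quad\text{for }0\le z\le1.\tag{6}$$
Set $J=\lfloor k/(2d+2)\rfloor$, $\tau=\lceil\log_2(J/\eta)\rceil$ and $\kappa=k/(16d+8)$.

*Clusters.* This step does not use the data. We maintain a partition of the vertices, starting from singletons, in which every larger cluster induces a $\kappa$-edge-connected multigraph. A cluster $W$ is *heavy* if $m\eta^2|W|\ge k$ and *light* otherwise. A light cluster has fewer than $k/\eta^2$ vertices and, by (5), at least $k$ outgoing edges. Contract each light cluster to a node. Let every edge from a light cluster to a heavy one end at its own anchor.

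For each light node, apply Lemma 4 up to $J$ times with that node as root, deleting the edges of each tree before seeking the next. Restore the edges before moving to another root. A tree uses at most $d+1$ edges at each node, so light degrees stay at least $k/2$.

If outcome (b) ever occurs, merge the clusters it returns and start again. The merged cluster is $\kappa$-edge-connected, because any cut either splits an old cluster or is a cut of the contracted graph. There are fewer merges than vertices. Only light clusters are merged, so every cluster has at most $(4d+2)^{\tau}k/\eta^2=(k/\eta)^{O(1)}$ vertices. At the end, every light cluster is the root of $J$ edge-disjoint trees.

*Decoding.* Recover the relative labels inside each cluster by Lemma 3. Fix the sign of each heavy cluster by a majority of its vertex measurements. With correct relative labels, this majority errs with probability at most $e^{-k/2}$.

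For a light cluster, first suppose that all relative labels and all heavy signs are given correctly. Label each light node by the label of a representative vertex. Each tree edge then measures the product of its endpoint labels with bias $\theta$, and anchors have known labels. Clone one measurement of each representative into $J$ copies of bias at least $\eta/J$.

In tree $j$, use the $j$th copies at the light leaves. At each internal node, take the majority of the children's estimates multiplied by the edge measurements. By (6) and the choice of $\tau$, the estimate at the root has bias at least $1/2$. The $J$ trees use independent measurements, so the majority of their estimates errs with probability at most $e^{-J/8}$.

The real computation agrees with this ideal one unless some cluster touched by the trees was decoded wrongly. There are at most $Jd^{\tau+1}=(k/\eta)^{O(1)}$ such clusters. A union bound gives the claim. ∎

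**Proof of Theorem 1.** Fix $Y$. We have $L_p\ge4\sigma$ and $w\le L_p/2$. Clone each edge measurement into $\lfloor L_p/(4\sigma)\rfloor\ge w/2$ copies of strength $4\sigma$. Clone each vertex measurement into $m=\lceil L_q\rceil$ copies of strength $L_q/m$. Call the resulting data $\xi$. Let $\xi'$ be obtained by flipping each entry of $\xi$ independently with probability $1/4$, which halves all biases.

In $\xi'$ the edge bias depends only on $\sigma$, and the vertex bias is $\eta\ge L_q/(6m)$. We have $L_q\ge4\varepsilon$ and $h\le\min\{L_q^2/8,L_q/2\}$. Treating $L_q\le1$ and $L_q>1$ separately gives $\eta\ge\varepsilon/6$ and $m\eta^2\ge h/36$. So (5) holds with $k=\ell/72$. It still holds if we generate at most $\lceil4\ell\rceil$ copies of each measurement, and we do so.

For $C_1$ large, the hypothesis on $|U|$ forces $\ell$ to be large. Lemma 5 and a union bound then show that the coarse decoder, run on $\xi'$, is correct on all of $U$ with probability at least $1/2$.

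The algorithm generates $\xi$ once. It then runs the coarse decoder on $\lceil e^{8t\ell}\rceil$ versions of $\xi'$, drawn independently given $\xi$. Let $f(\xi')$ be the probability that a run is correct on $U$, and let $\bar f(\xi)=\mathbb E[f(\xi')\mid\xi]$. We bound the lower tail of $\bar f$.

Consider one coordinate, with law $\mu$ in $\xi$ and law $\mu'$ in $\xi'$. All entries of the flip kernel $\mathsf F$ are at least $1/4$. Hence $\mathsf F=\frac34\mathsf F'+\frac14\mu'$ for a Markov kernel $\mathsf F'$ with $\mu\mathsf F'=\mu'$. Equivalently $\mathsf F=\mathsf P\mathsf F'$, where $\mathsf P$ resamples from $\mu$ with probability $1/4$.

Taking products over coordinates gives $\bar f=\mathsf P(\mathsf F'f)$, where $0\le\mathsf F'f\le1$ and $\mathbb E\,\mathsf F'f\ge1/2$. Reverse hypercontractivity with $\rho=3/4$ yields
$$\|\bar f\|_{-1/7}\ge\|\mathsf F'f\|_{1/7}\ge2^{-7}.$$
Thus $\mathbb E\bar f^{-1/7}\le2$, and so $\Pr(\bar f\le e^{-7t\ell})\le2e^{-t\ell}$. If $\bar f>e^{-7t\ell}$, all runs fail with probability at most $\exp(-e^{t\ell})\le e^{-t\ell}$. ∎

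### B.2 Proofs from Section 3

Write $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$.

**Lemma 6 (Closure).** *Let $A\subseteq V_0\subseteq V$, and let $\bar A$ minimize $c$ subject to $A\subseteq\bar A\subseteq V_0$. Then $c(\bar A)\le c(A)$, and $c_{V\setminus\bar A}(S)\ge c(S)/2$ for all $S\subseteq V_0\setminus\bar A$. One minimum cut computation finds $\bar A$.*

**Proof.** By minimality,
$$0\le c(\bar A\cup S)-c(\bar A)=c_{V\setminus\bar A}(S)-w\,e(S,\bar A).$$
Also $c(S)=c_{V\setminus\bar A}(S)+w\,e(S,\bar A)$. Adding these gives the second claim, and the others are immediate. ∎

**Proof of Lemma 2.** Replace $w$ and $h$ by $\min\{w,\ell\}$ and $\min\{h,\ell\}$. This preserves robustness and only lowers costs, so it suffices to treat the new costs. Let $\Delta=\lfloor K\ell/\min\{w,h\}\rfloor+1$. Call a vertex a *hub* if its degree exceeds $\Delta$. Let $V_0$ be the set of non-hubs, and take all closures inside $V_0$.

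*Construction.* Let $R_0$ be the closure of $A\cap V_0$. Given a closure $R_i$ and a non-hub $u\in N(R_i)$, consider flows from $u$ in $G(V\setminus R_i)$. Edges have capacity $w$, each non-hub may absorb up to $h$, and each hub may absorb any amount. By Lemma 6 and the max-flow min-cut theorem, there is a flow of value $\ell/2$.

Choose such a flow with the least total flow on edges. Every vertex that sends flow along an edge is then a non-hub that absorbs exactly $h$, since otherwise a flow path could be shortened. So there are at most $\ell/(2h)$ senders. Let $P_u$ consist of $u$, the senders, and their non-hub neighbors. Let $R_{i+1}$ be the closure of $R_i\cup\bigcup_uP_u$.

Put $R=R_{2K+1}$. Let $U$ consist of $A\cup R\cup N(R)$ together with $\Delta$ neighbors of each hub in $A\cup N(R)$. A closure multiplies the size of a set by at most $1+\Delta w/h$, because $h|\bar A|\le c(A)$. Every step therefore multiplies sizes by $(\ell/\varepsilon)^{O(1)}$, which gives the bound on $|U|$.

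*Verification.* Let $c_U(D)\le K\ell$. Then $D$ contains no hub of $A\cup N(R)$. Otherwise each of the $\Delta$ chosen neighbors of that hub would contribute $w$ or $h$ to $c_U(D)$.

Suppose that a component of $G(D)$ meets $A$ and is not contained in $R$. It meets $R_0$. So for each $i\le2K$ it contains a vertex $u\in N(R_i)$, and $u$ is not a hub. Put $D_i=D\cap(R_{i+1}\setminus R_i)$, which contains $u$. The flow from $u$ visits only vertices of $R_{i+1}\setminus R_i$ and hubs in $N(R)$. All of it is therefore absorbed in $D_i$ or crosses an edge from $D_i$ to $U\setminus D$. Hence
$$h|D_i|+w\,e(D_i,U\setminus D)\ge\ell/2 .$$
The sets $D_i$ are disjoint, so $c_U(D)\ge(2K+1)\ell/2$. This is a contradiction. ∎

**Proof of Proposition 2.** Adding a measurement cannot increase the testing error, so for the lower bound we may use $a$ edge and $s$ vertex measurements. If exactly half of each kind are flipped, the two hypotheses are equally likely. Since $\binom a{a/2}\ge2^a/(a+1)$, this has probability at least $e^{-wa-hs}/((a+1)(s+1))$.

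For the upper bound, use only the edges and apply the Bhattacharyya bound. When their number is odd, adding one more does not change the optimal error. This is because the majority of $2j-1$ votes agrees with that of $2j$ votes whenever the latter is not tied. ∎

### B.3 Analysis of LocalPosteriorDecoder

**Proof of Proposition 1.** Write $Q=\ell/\varepsilon$.

*Pruning.* The set $B^0=\{u:\lambda_u<2\ell\}$ is a union of at most $|B^0|$ sets of cost less than $2\ell$. Therefore $c(B_\ell)\le c(B^0)\le2\ell|B^0|$. It follows that $|B_\ell|\le2\ell|B^0|/h$ and $|N(B_\ell)|\le2\ell|B^0|/w$. Every nonempty set outside $B_\ell$ costs at least $2\ell$ in $G$, so $G_\ell$ is $\ell$-robust by Lemma 6.

From now on costs are taken in $G_\ell$. If $v\notin\mathrm{Bad}_\ell$, then:

(∗) No connected set $S\ni v$ in $G_\ell$ with $c(S)\le7K\ell$ has a neighbor in $B_\ell$.

Indeed, a vertex $u\in S\cap N(B_\ell)$ would force $v\in S\subseteq R_u$.

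*Choice of constants.* Let $\mathcal D=\{D\subseteq R^\star:c(D)\le K\ell\}$. The nonempty members of $\mathcal D$ are cuts of a weighted graph with minimum cut at least $\ell$. That graph is obtained by merging the extra vertex of Section 1.1 with everything outside $R^\star$. The same holds for $\mathcal T$ and $R$.

By Lemma 2 and cut counting, there is $C_2=C_2(r,\sigma)$ with
$$|U^\star|\le Q^{C_2},\qquad|\mathcal D||\mathcal T|\le Q^{C_2},\qquad|\mathrm{Bad}_\ell|\le Q^{C_2}|B^0|.$$
Let $C_1=C_1(\sigma/2)\ge1$. For $\ell\ge\ell_0$ we have $\log Q\le\log\ell+\ell/C_0$ and $\ell\ge C_0\log2$. So we can fix $C_0$ such that $\ell_0\ge4$ and
$$Q^{C_1+C_2}\le e^{\ell/(4C_1)}\quad\text{for all }\ell\ge\ell_0.\tag{7}$$
In particular $Q^{C_2}\le e^\ell$, which proves the bound on $|\mathrm{Bad}_\ell|$.

*Likelihood ratios.* For fixed sets $D,T$, let $\Lambda(D,T)$ be the ratio of the likelihoods of $Y^{D\triangle T}$ and $Y^D$ in $G_\ell$. Only measurements on $T$ and $\delta(T)$ enter it.

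Consider one such measurement, of strength $L$. If $Y^D$ gives the measured sign its true value, the measurement contributes a factor $1/\cosh(L/2)$ to $\mathbb E\sqrt{\Lambda}$. Otherwise it contributes $\cosh L/\cosh(L/2)\le\cosh^3(L/2)$. Measurements of the second kind have total weight at most $c(D)$. Hence
$$\mathbb E\sqrt{\Lambda(D,T)}\le e^{-c(T)+4c(D)}.\tag{8}$$

*Stage 2.* For data of half strength, $G_\ell$ is $(\ell/4)$-robust, and $\sigma$ and $\varepsilon$ are at worst halved. By (7), Theorem 1 applies to $U^\star$ with parameters $4t$ and $\ell/4$. So the list misses the truth with probability at most $3e^{-t\ell}$.

Given $Y$, the list is independent of the second copy. Consider a list member whose error set has $c_{U^\star}$-cost above $K\ell$. By the Bhattacharyya bound, it is at least as likely as the truth with probability at most $e^{-K\ell/4}=e^{-10t\ell}$. By a union bound over the list, the error set of $\tilde Y$ has $c_{U^\star}$-cost at most $K\ell$, except with total probability $4e^{-t\ell}$.

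In that case let $D$ be the union of the components of this error set that meet $U$. The envelope property gives $D\subseteq R^\star$, and thus $c(D)=c_{U^\star}(D)\le K\ell$. So with probability at least $1-4e^{-t\ell}$,
$$\tilde Y=Y^D\text{ on }U\text{ for some }D\in\mathcal D.\tag{9}$$

*Stage 3.* Let $y'=\tilde Y^T|_U$ be either a sample from $\nu$ or a mode of $\nu$. Since $\emptyset\in\mathcal T$, under (9) each $T$ is chosen with conditional probability at most $\min\{1,\Lambda(D,T)\}\le\sqrt{\Lambda(D,T)}$ in both cases. Sum (8) over $D\in\mathcal D$ and over $T\in\mathcal T$ with $c(T)>5K\ell$. This gives
$$\Pr\big((9)\text{ holds and }c(T)>5K\ell\big)\le|\mathcal D||\mathcal T|e^{-K\ell}\le e^{-t\ell}.$$

Now take any labelings $y$ of $V$ and $y'\in\operatorname{supp}\nu$ with $y_v\ne y'_v$. Let $S$ be the component of $v$ in the subgraph induced by $\{u\in U:y_u\ne y'_u\}$. Call the pair *exchangeable* if all neighbors of $S$ in $G$ lie in $U$ and $y'^S\in\operatorname{supp}\nu$.

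We claim that $(Y,y')$ is exchangeable if (9) holds, $c(T)\le5K\ell$ and $Y_v\ne y'_v$. We have $y'=Y^{D\triangle T}$ on $U$ and $c(D\triangle T)\le6K\ell$. So the component $S$ of $D\triangle T$ containing $v$ lies in $R$, and $S\in\mathcal T$. By (∗) and Definition 1, all its neighbors in $G$ lie in $U$. Finally, $T\triangle S\subseteq R$ and
$$c(T\triangle S)\le c(D)+c\big((D\triangle T)\setminus S\big)\le7K\ell,$$
so $y'^S\in\operatorname{supp}\nu$. This proves the claim. For both choices of $y'$ we conclude that
$$\Pr\big(Y_v\ne y'_v\text{ and }(Y,y')\text{ is not exchangeable}\big)\le5e^{-t\ell}.\tag{10}$$

*Part (a).* Condition on the data and on the algorithm's coins. Let $\mu$ be the posterior of $Y$ in the whole graph $G$. If $y'$ is sampled from $\nu$, then $(Y,y')$ has law $\mu\otimes\nu$.

The map $(y,y')\mapsto(y^S,y'^S)$ leaves the set of disagreements unchanged, so it is an involution on exchangeable pairs. The two labelings are opposite on $S$ and equal on $N(S)$. The map therefore swaps their likelihood factors on $S$ and $\delta(S)$, and changes no other factor. Thus
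$$\mu(y)\nu(y')=\mu(y^S)\nu(y'^S).\tag{11}$$
The map also reverses both labels at $v$. So the exchangeable pairs cancel in $\mu(y_v=1)-\nu(y'_v=1)$, and (10) gives
$$\mathbb E\,|\mu(y_v=1)-\nu(y'_v=1)|\le5e^{-t\ell}.$$
Deciding by $\nu$ instead of $\mu$ raises the error probability by at most twice this quantity.

*Part (b).* Estimate $Y_v$ by a mode $y'$ of $\nu$. Suppose the estimate is wrong and $(Y,y')$ is exchangeable with $S\in\mathcal T$, as in the claim. Then $\nu(y'^S)\le\nu(y')$, so (11) gives $\mu(Y^S)\ge\mu(Y)$. For a fixed $S\ni v$, this event has probability at most $2\pi(S)\le2\phi_v$. The first two hypotheses of the claim fail with probability at most $5e^{-t\ell}$. Hence $b_v\le2|\mathcal T|\phi_v+5e^{-t\ell}$. ∎

**Proof of Theorem 2.** Revealing the unordered pair $\{Y,Y^S\}$ shows that $b_v\ge\pi(S)$ for every $S\ni v$. So $\Phi\le\mathrm{OPT}$, and (4) follows from (3).

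If $\varepsilon<1/(4n)$, the laws of the data under $Y$ and $-Y$ are within total variation $2\varepsilon n<1/2$. Then $\phi_v\ge1/4$ for all $v$, and any output satisfies (3).

Otherwise run Algorithm 1. Since $\ell_1=O(\log n)$, the lists and the families $\mathcal T$ have polynomial size, and the running time is polynomial.

A vertex with no level lies in $\mathrm{Bad}_{\ell_0}$. A vertex of level $\ell<\ell_1$ lies in $\mathrm{Bad}_{\ell+1}$. By Proposition 1(a), the expected error is at most $\mathrm{OPT}+10ne^{-t\ell_1}+\Xi$, where
$$\Xi=|\mathrm{Bad}_{\ell_0}|+10\sum_{\ell>\ell_0}e^{-t(\ell-1)}|\mathrm{Bad}_\ell| .$$
The term $10ne^{-t\ell_1}$ is at most $n^{-r}$. Using the bound on $|\mathrm{Bad}_\ell|$, the value $t=4r+1$, and then (2),
$$\Xi\le10e^{t\ell_0}\sum_u\sum_{\ell>\lambda_u/2}e^{-4r\ell}\le20e^{t\ell_0}\sum_ue^{-2r\lambda_u}\le20\cdot4^re^{t\ell_0}\sum_u\phi_u^{\,r}.\tag{12}$$
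Since $\varepsilon<1/2$, the coefficient is at most $\varepsilon^{-C}$. ∎

**Proof of Theorem 3.** The lower bound was just shown. For the upper bound take $r=1$, so that $t=5$. For each $v$, apply Proposition 1(b) at the largest level $\ell\in[\ell_0,\max\{\ell_0,\lceil\lambda_v\rceil\}]$ with $v\notin\mathrm{Bad}_\ell$. If there is none, use $b_v\le1$.

When this level is the top of its range, the additive term $5e^{-5\ell}$ is at most $20\phi_v$ by (2). All other additive terms sum to at most $\Xi$, which is $\varepsilon^{-O(1)}\Phi$ by (12). Since $\lambda_v\le\log(1/\phi_v)$, we obtain
$$\mathrm{OPT}\le\varepsilon^{-O(1)}\sum_v\phi_v\log^{C_2}(e/\phi_v).$$
If $\phi_v\ge(\Phi/n)^2$, the logarithm is at most $2\log(en/\Phi)$. Every other term is $O(\sqrt{\phi_v})=O(\Phi/n)$. ∎

### B.4 Proofs from Section 4

**Proof of Example 1.** By Theorems 2 and 3, the error is $\tilde O(1+\Phi)$. Let $s=(\log n)/h$ and
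$$j_v=\min\{|\delta(S)|:v\in S,\ |S|\le s\},$$
with the conventions $\min\emptyset=\infty$ and $g(\infty)=0$. By (2) and Proposition 2, $\phi_v\le g(j_v)+1/n$.

Fix $j$ and delete from $\mathcal S$ the pairs with $k(u,u')\le j$. A cut of size at most $j$ splits no remaining component. So every $v$ with $j_v\le j$ lies in a component of size at most $s$, and
$$|\{v:j_v\le j\}|\le s\big(1+|\{uu'\in\mathcal S:k(u,u')\le j\}|\big).$$
Multiply by $g(j)-g(j+1)\ge0$ and sum over $j\ge0$. This gives
$$\Phi\le1+s\Big(1+\sum_{uu'\in\mathcal S}g(k(u,u'))\Big).$$

To derive (1), put a spanning tree on each bag $W$. Adjacent bags overlap in the setting of FRS, so the union of these trees contains a tree $\mathcal S$ on $V$. Each bag contributes $O(1)$ pairs, and each pair has $k(u,u')\ge\mathsf{mincut}^\star(W)$. Since $\mathsf{mincut}^\star(W)=O(1)$, each such pair contributes $O(p^{\lceil\mathsf{mincut}^\star(W)/2\rceil})$. ∎

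**Proof of Examples 2 and 3.** The upper bound in Example 2 is a case of Example 1. The lower bound is Proposition 2 with $S=\{v\}$.

In Example 3 we have $\lambda_v\ge\min\{kw,hn\}=kw$ for large $n$. Together with Proposition 2 for $S=\{v\}$, this gives $\phi_v=e^{-(1+o(1))kw}$. Theorem 3 then gives the value of $\mathrm{OPT}$. Choose $r\ge2$ large enough that $n^{-r}=o(\mathrm{OPT})$, and apply (4). ∎

**Proof of Example 4.** Every nonempty proper subset of the cycle has at least two boundary edges. So $\phi_v\le\max\{4p,e^{-hn}\}=4\varepsilon^2$.

For the lower bound, generate the edge noise by replacing each measurement with a fair coin with probability $2p$, and reveal which edges were replaced. With probability bounded below, $v$ lies on an arc $S$ of $O(\varepsilon^{-2})$ vertices between two replaced edges. Only vertex measurements then distinguish $Y$ from $Y^S$, and $h|S|=O(1)$. By (2), $b_v=\Omega(1)$. ∎
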